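# Long Steps in the Regularized Method for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized CQ method is known to converge strongly to the minimum norm solution of the split feasibility problem (SFP) when its step sizes stay below a constant smaller than $2/\|A\|^2$. We replace this bound by an explicit condition that compares each long step with its distance to the other long steps. The steps must be bounded, but they may vary irregularly and their mean may be any large multiple of $1/\|A\|^2$. The regularization parameters need only tend to zero and have a divergent step-weighted sum. The SFP may be inconsistent, provided that it has a least-squares solution. For this class of problems, and for periodic steps that have period at most three or one long step per period, we determine the region of convergence exactly, apart from its boundary.

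## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1], a model for inverse problems such as image reconstruction, asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

Fix $L>0$ with $L\ge\|A\|^2$. The function

$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2 \tag{1.2}$$

is convex, and its gradient $\nabla f=A^*(I-P_Q)A$ is $L$-Lipschitz. Let $\Gamma$ be the set of minimizers of $f$ on $C$. If (1.1) is consistent, then $\Gamma$ is its solution set. We assume only that $\Gamma\ne\emptyset$, and we call $\hat x=P_\Gamma(0)$ the minimum norm solution.

Byrne's CQ algorithm [2] is the gradient projection method for $f$, and in general only its weak convergence is guaranteed. To obtain strong convergence, Xu [3] added a vanishing Tikhonov term:

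$$x_{n+1}=P_C\big((1-\alpha_n\gamma_n)x_n-\gamma_nA^*(I-P_Q)Ax_n\big),\qquad n\ge0. \tag{1.3}$$

His conditions force $\gamma_n\to0$. For consistent problems, Yao, Jigang and Liou [4, Theorem 3.1] obtained $x_n\to\hat x$ with $\alpha_n\in(0,1)$ and $0<\gamma_n<2/(\|A\|^2+2\alpha_n)$ under the conditions

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $\liminf_n\gamma_n>0$ and $\gamma_{n+1}-\gamma_n\to0$.

Their proof also uses $\limsup_n\gamma_n<2/\|A\|^2$, which cannot simply be omitted (Remark 3.3). May [5] analyzed the iteration for general smooth convex functions by a Lyapunov argument, and Boţ and Meier [6] treated a related forward-backward scheme with variable steps. These results concern steps below $2/L$, and we do not claim that range as new. Self-adaptive steps [7] can be longer, but they are computed from the current iterate so that each step is safe by itself.

For gradient descent without regularization, prescribed steps beyond $2/L$ are known to be useful. Grimmer [8] certified particular periodic patterns, and Altschuler and Parrilo [9] introduced the silver schedule. Composition rules for schedules were developed in [10, 11], and Bok and Altschuler [12] extended the silver rate to projected and proximal steps. These works give rates for special schedules and one fixed objective. They do not give norm convergence for a merely convex problem, and in (1.3) the objective changes at every step.

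The purpose of this paper is to prove strong convergence of (1.3) beyond the bound $2/L$. Put $h_n=L\gamma_n$, and call the index $n$ *long* if $h_n>1$. A special case of Theorem 3.1 reads as follows. Suppose that $0\le\alpha_n\to0$, that $\sum_n\alpha_n\gamma_n=\infty$, that $\{h_n\}$ is bounded, and that for some $\kappa<1$

$$(h_i-1)(h_j-1)\le\kappa\,(1+h_{i+1}+\dots+h_{j-1})^2\quad\text{for all long } i<j. \tag{1.4}$$

Then $x_n\to\hat x$. Theorem 3.4 gives the sharpness result for periodic steps, and Example 3.5 shows that the mean of $h_n$ can be arbitrarily large. We know of no earlier theorem that gives minimum norm convergence of (1.3) for such steps.

The proof borrows several ideas. The function $F$ below is the forward-backward envelope of [13], and the comparison (2.7) is a perturbed form of [14, Lemma 1]. The quantities $V_s$ are modeled on the $s$-composable and primitive inequalities of [10, 11]. Combining inequalities attached to intervals of iterations is akin to the certificate of Zhao [15] for constant steps. The two main tools developed here are a one-step estimate that allows both the projection and a perturbation (Lemma 2.3), and a decomposition that applies to every admissible step sequence (Lemma 2.4).

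## 2. Preliminaries

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The function $f:H\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and attains on $C$ the minimum value $0$. Recall that $P_C$ is nonexpansive and that

$$\langle x-P_Cx,\,v-P_Cx\rangle\le0\qquad(x\in H,\ v\in C). \tag{2.1}$$

**Lemma 2.1** (see [16, Theorem 18.15]). *For all $x,z\in H$,*

$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|^2,$$

$$D(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle-\tfrac12\|\nabla f(z)-\nabla f(x)\|^2\ge0.$$

*Consequently $\nabla f$ is $1$-inverse strongly monotone, and $I-\nabla f$ is nonexpansive.*

**Lemma 2.2** (see [17, Lemma 2.5]). *Let $s_k\ge0$ satisfy $s_{k+1}\le(1-\Lambda_k)s_k+\Lambda_k\beta_k$, where $\Lambda_k\in[0,1]$, $\sum_k\Lambda_k=\infty$ and $\limsup_k\beta_k\le0$. Then $s_k\to0$.*

For $x\in C$ we use the notation

$$y(x)=x-\nabla f(x),\qquad u(x)=P_Cy(x),\qquad F(x)=f(x)-\tfrac12a(x),$$

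$$a(x)=\max_{v\in C}\big\{2\langle\nabla f(x),x-v\rangle-\|x-v\|^2\big\}=\|\nabla f(x)\|^2-\|y(x)-u(x)\|^2.$$

The maximum is attained at $v=u(x)$. By (2.1) and Lemma 2.1, the map $u$ is nonexpansive and

$$a(x)\ge\|x-u(x)\|^2,\qquad F(x)\ge f(u(x))\ge0. \tag{2.2}$$

If $x$ minimizes $f$ on $C$, then $u(x)=x$ and $a(x)=F(x)=0$. For $x,z\in C$ and $s\in\mathbb R$, define

$$U_s(x,z)=\|y(x)-y(z)\|^2+2s\big(F(x)-F(z)\big)+s^2a(x),\qquad V_s(x,z)=U_s(x,z)+2D(z,x).$$

Write $g=\nabla f(x)$ and $\nu=y(z)-u(z)$. Expanding the definitions gives

$$2D(z,x)+2f(x)-2F(z)=2\langle g,x-y(z)\rangle-\|g\|^2-\|\nu\|^2. \tag{2.3}$$

From (2.3) and (2.1) we obtain

$$V_1(x,z)=\|x-y(z)\|^2-\|\nu\|^2\ge\|x-u(z)\|^2, \tag{2.4}$$

$$V_s(x,z)=V_1(x,z)+2(s-1)\big(F(x)-F(z)\big)+(s^2-1)a(x). \tag{2.5}$$

**Lemma 2.3.** *Let $x,z\in C$, $h>0$ and $e\in H$. Put $x^+=P_C\big(x-h(\nabla f(x)+e)\big)$ and $E=2h\langle e,u(z)-x^+\rangle$.*

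*(a) If $h\ge1$, then $V_1(x^+,z)\le U_{1-h}(x,z)+E+h\|e\|^2$.*

*(b) If $h\le1\le s$, then $V_{s+h}(x^+,z)\le V_s(x,z)+E+4s^2h\|e\|\big(\|e\|+\|x^+-u(x^+)\|\big)$.*

*(c) $U_{-c}(x,z)\ge0$ for every $c\ge0$.*

*Proof.* Let $G=(x-x^+)/h$, $a=a(x)$ and $b=2\langle g,G\rangle-\|G\|^2$. By (2.1),

$$\langle g+e-G,\,x^+-v\rangle\le0\qquad(v\in C). \tag{2.6}$$

We first claim that

$$b\le a\ \text{ if } h\ge1,\qquad a\le b+\|e\|^2\ \text{ if } h\le1. \tag{2.7}$$

If $h\ge1$, then $x-G\in C$, which gives the first inequality. If $h\le1$, put $w_0=x-u(x)$ and take $v=x-hw_0\in C$ in (2.6). Then

$$a-b=2\langle g-G,w_0-G\rangle-\|w_0-G\|^2\le-2\langle e,w_0-G\rangle-\|w_0-G\|^2\le\|e\|^2.$$

Next, by (2.3) and (2.4),

$$\frac{V_1(x^+,z)-V_1(x,z)}h+2D(z,x)+2f(x)-2F(z)=2\langle g-G,x-y(z)\rangle+h\|G\|^2-\|g\|^2-\|\nu\|^2.$$

Insert $x-y(z)=hG+(x^+-u(z))-\nu$. Use (2.6) with $v=u(z)$, and use $-2\langle g-G,\nu\rangle-\|\nu\|^2\le\|g-G\|^2$. The right side is then at most $(h-1)b+E/h$. By (2.7), $(h-1)b\le(h-1)a+\|e\|^2$ for every $h>0$. In view of (2.5), this gives

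$$V_1(x^+,z)+2hD(z,x)\le V_{1-h}(x,z)+E+h\|e\|^2. \tag{2.8}$$

Since $D\ge0$, part (a) follows. Part (c) follows from (a) and (2.4) with $e=0$ and $h=1+c$.

Now let $h\le1$. Put $\zeta=\nabla f(x^+)-g$, $w=x^+-u(x^+)$ and $a^+=a(x^+)=2\langle g+\zeta,w\rangle-\|w\|^2$. Inverse strong monotonicity gives $-h\langle\zeta,G\rangle\ge\|\zeta\|^2$. Taking $v=x$ and $v=u(x^+)$ in (2.6), we get

$$\langle g+e-G,G\rangle\ge0\ge\langle g+e-G,w\rangle. \tag{2.9}$$

The point $v=(1-h)u(x^+)+hx^+$ lies in $C$, and $x-v=w+h(G-w)$. Using this point in the definition of $a$, and then (2.9), we obtain

$$a\ge2\langle g,w\rangle-\|w\|^2+(2h-h^2)\|G-w\|^2-2h\langle e,G-w\rangle.$$

Therefore

$$\begin{aligned}a-a^+&\ge h\|G-w\|^2+2\langle\zeta-he,G-w\rangle-2\langle\zeta,G\rangle\\&\ge\frac{2\|\zeta\|^2-\|\zeta-he\|^2}{h}\ge-2h\|e\|^2.\end{aligned} \tag{2.10}$$

The inequality $D(x,x^+)\ge0$ yields $2f(x)-2f(x^+)\ge hb+h\|G+\zeta\|^2$. By (2.9), $a^+\le\|G+\zeta\|^2+2\|e\|\|w\|$. Together with (2.7), these give

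$$2f(x^+)-2f(x)+h(a+a^+)\le h\|e\|^2+2h\|e\|\|w\|. \tag{2.11}$$

Finally, by (2.5),

$$\begin{aligned}&\big[V_{s+h}(x^+,z)-V_1(x^+,z)\big]-\big[V_s(x,z)-V_{1-h}(x,z)\big]\\&\qquad=(s+h-1)\big[2f(x^+)-2f(x)+h(a+a^+)+s(a^+-a)\big].\end{aligned}$$

By (2.10) and (2.11), this is at most $sh\big((1+2s)\|e\|^2+2\|e\|\|w\|\big)$. Adding (2.8) proves (b). ∎

The next lemma concerns only real numbers. Let $0<\sigma_0<\dots<\sigma_N$ and $\sigma_k<\mu_k<\sigma_{k+1}$ for $0\le k<N$. Write $\mathbf 1_{ij}$ for the indicator function of $(\sigma_i,\sigma_j]$. Let $\mathcal K$ be the convex cone generated by the following functions of $\sigma$:

$$\mathbf 1_{k,k+1}\,(\sigma-\mu_k)^2\qquad(0\le k<N), \tag{2.12}$$

$$\mathbf 1_{ij}\big[(\sigma_j-\mu)^2-(\sigma-\mu)^2\big]\qquad\Big(i<j,\ \ \sigma_i\le\mu\le\tfrac{\sigma_i+\sigma_j}2\Big). \tag{2.13}$$

All of them are nonnegative. When $\mu$ is the midpoint, (2.13) equals $\mathbf 1_{ij}B_{ij}$, where $B_{ij}=(\sigma-\sigma_i)(\sigma_j-\sigma)$.

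**Lemma 2.4.** *Let $\rho_0,\dots,\rho_N>0$, with $\rho_0=\sigma_0$ and $\rho_N=\sigma_N$. Put*

$$\ell_{-1}(\sigma)=|\sigma|,\qquad \ell_k(\sigma)=\rho_k\frac{|\sigma-\mu_k|}{\mu_k-\sigma_k}\quad(0\le k<N).$$

*Assume that $\rho_j\le\ell_k(\sigma_j)$ for all $j$ and $k$, and that for each $j$ equality holds for some $k$ with $-1\le k<j$. Then $\mathbf 1_{0N}\,\sigma^2\in\mathcal K$.*

*Proof.* Say that a polynomial $q$ of degree at most two *covers* $j$ if $q(\sigma_j)\ge\rho_j^2$, and *touches* $j$ if equality holds. Let $J\subset\{0,\dots,N\}$. Call consecutive elements $i<j$ of $J$ *linked* if there is a convex parabola $p$, with vertex in $(\sigma_i,\sigma_j)$, that touches $i$ and $j$, covers $J$, and satisfies $\mathbf 1_{ij}p\in\mathcal K$.

*Claim.* Let $i<j$ belong to $J$, and suppose that all consecutive elements of $J\cap[i,j]$ are linked. Let $q$ touch $i$ and $j$ and cover $J\cap[i,j]$. Assume that $q$ is monotone on $[\sigma_i,\sigma_j]$ or touches a third element of $J$. Then $\mathbf 1_{ij}q\in\mathcal K$.

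We use induction on the size of $J\cap[i,j]$. Suppose that $i$ and $j$ are consecutive and linked by $p$. Then $q=p+\beta B_{ij}$ for some $\beta$. If $q$ is monotone, then $\beta>0$, because $p'(\sigma_i)<0<p'(\sigma_j)$. If $q$ touches a third element $l$, then $\beta\ge0$, because $p$ covers $l$ and $B_{ij}(\sigma_l)<0$.

If $i$ and $j$ are not consecutive, take the largest $\beta\ge0$ for which $q-\beta B_{ij}$ covers $J\cap[i,j]$. This polynomial touches some $l\in J$ with $i<l<j$. The induction hypothesis applies to it on $[i,l]$ and on $[l,j]$, and the claim follows.

We now show, by induction on $k$, that there is a set $J\supset\{0\}\cup\{k,\dots,N\}$ such that all consecutive elements of $J\cap[0,k]$ are linked. For $k=0$, take $J=\{0,\dots,N\}$. Suppose that $J$ has been found for some $k<N$. If $\rho_{k+1}=\ell_k(\sigma_{k+1})$, then $\ell_k^2$ links $k$ and $k+1$.

Otherwise $\rho_{k+1}=\ell_l(\sigma_{k+1})<\ell_k(\sigma_{k+1})$ for some $l<k$. Since $\ell_l$ increases strictly on $[\sigma_k,\infty)$, we have $\rho_k<\rho_{k+1}$. Put $X=(\sigma-\mu_k)^2$ and $X_j=(\sigma_j-\mu_k)^2$. From $\ell_k^2=\rho_k^2X/X_k$ we get $X_k<X_{k+1}$. Hence $(X_k,\rho_k^2)$ is the leftmost of the points $(X_j,\rho_j^2)$, $j\in J$.

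All these points lie on or below the graph of the strictly increasing concave function $X\mapsto\ell_l(\mu_k+\sqrt X)^2$, and the point with index $k+1$ lies on that graph. Their least concave majorant therefore increases strictly from the point with index $k$ to the point with index $k+1$. Along this part, its corners and endpoints have indices $j_0,\dots,j_m,k+1$, where $k=j_0>\dots>j_m$.

Let $p_1,\dots,p_{m+1}$ be the affine functions of $X$ that extend the successive edges, and let $p_0=\ell_k^2$. Each of them covers $J$, their slopes are positive and nonincreasing, and both $p_i$ and $p_{i+1}$ touch $j_i$. Comparing values at $X_{k+1}$ and at $X_{j_i}$, we find

$$p_{i+1}=\lambda p_i+\beta(X_{k+1}-X)\qquad\text{with } 0<\lambda\le1,\ \beta\ge0.$$

Since $\sigma_{j_i}<\mu_k$ and $X_{j_i}<X_{k+1}$, the function $\mathbf 1_{j_i,k+1}(X_{k+1}-X)$ has the form (2.13). Thus $\mathbf 1_{j_i,k+1}p_i\in\mathcal K$ implies $\mathbf 1_{j_i,k+1}p_{i+1}\in\mathcal K$. For $i<m$, the parabola $p_{i+1}$ decreases on $[\sigma_{j_{i+1}},\sigma_{j_i}]$, so the claim then gives $\mathbf 1_{j_{i+1},k+1}p_{i+1}\in\mathcal K$.

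Starting from $\mathbf 1_{k,k+1}p_0\in\mathcal K$, we arrive at $\mathbf 1_{j_m,k+1}p_{m+1}\in\mathcal K$. Delete from $J$ all elements strictly between $j_m$ and $k+1$. Then $p_{m+1}$ links these two indices, and the earlier links remain valid. This completes the induction.

For $k=N$, the claim applied to $q=\sigma^2$ proves the lemma. ∎

## 3. Main Results

Let $\gamma_n>0$, $h_n=L\gamma_n$, $t_n=h_n-1$ and $\tau_n=h_0+\dots+h_{n-1}$. For a long index $i$ and any index $j$, put

$$d_{ij}=|1+\tau_j-\tau_{i+1}|.$$

Thus $d_{ij}=1+h_{i+1}+\dots+h_{j-1}$ if $j>i$. If $j\le i$, then $d_{ij}=h_j+\dots+h_i-1$.

**Theorem 3.1.** *Assume that $\Gamma\neq\emptyset$, and let $\{x_n\}$ be generated by (1.3) from any $x_0\in H_1$. Suppose that:*

- *(A1) $\alpha_n\ge0$, $\alpha_n\to0$ and $\sum_n\alpha_n\gamma_n=\infty$;*
- *(A2) $\{h_n\}$ is bounded, and there are $\theta\in(0,1)$, $\bar r\ge1$ and weights $r_i\in[1,\bar r]$ such that*

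$$(h_i-1)\,r_j\le\theta\,r_i\,d_{ij}\quad\text{for all distinct, sufficiently large long indices } i,j. \tag{3.1}$$

*Then $\{x_n\}$ converges strongly to the minimum norm solution $\hat x$.*

*Proof.* Replace $f$, $\alpha_n$, $\gamma_n$ by $(f-\min_Cf)/L$, $\alpha_n/L$, $h_n$. The iterates do not change, Section 2 applies, and

$$x_{k+1}=P_C\big(x_k-h_k(\nabla f(x_k)+e_k)\big),\qquad e_k=\alpha_kx_k.$$

After discarding finitely many terms, we may assume that $x_k\in C$ and $\alpha_k\le1$ for all $k$, and that (3.1) holds for all distinct long indices. By (A1), $\tau_k\to\infty$. Let $\bar h=\max\{1,\sup_kh_k\}$, and set

$$l_*=1+\frac{\log(2\bar r)}{\log(1/\theta)},\qquad M=2(3\bar r\bar h\,l_*+\bar h).$$

*Step 1: choice of blocks.* To each index $m$ we assign an index $n>m$ with $S:=\tau_n-\tau_m\le M/2$. If $m$ is not long, take $n=m+1$. If $m$ is long, define

$$R_m=1,\qquad R_j=\min\{R_i\,d_{ij}/t_i:\ m\le i<j,\ i\text{ long}\}\quad(j>m).$$

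Fix a minimizing $i$ for each $j>m$, and call it the predecessor of $j$. Following predecessors gives a path $m=i_0<\dots<i_l=j$. If $j$ is long and has predecessor $i$, then (3.1) gives

$$R_j/r_j\ge\theta^{-1}R_i/r_i. \tag{3.2}$$

Hence $R_{i_s}\ge\theta^{-s}/\bar r$ for $s<l$.

Suppose that $R_i\le2$ for all $i\in[m,j]$. Then $l\le l_*$. Moreover, consecutive members $i<i'$ of the path satisfy $\tau_{i'}-\tau_i=t_i(1+R_{i'}/R_i)\le3\bar r\bar h$. So there is a first $j$ with $R_j>2$, and it satisfies $\tau_j-\tau_m\le M/2$. We may therefore define $n$ as the first index after $m$ with

$$R_n\,(M-\tau_n+\tau_m)\ge M,$$

and then $S\le M/2$.

Let $m=n_0<\dots<n_{N-1}$ be the long indices in $[m,n)$, and put $n_N=n$. Note that $N\le M$. Define

$$\sigma_k=M-\tau_n+\tau_{n_k}\quad(0\le k\le N),$$

$$\mu_k=\sigma_k+t_{n_k},\quad\rho_k=(M-S)R_{n_k}\quad(0\le k<N),\qquad\rho_N=M.$$

Then $|\sigma_j-\mu_k|=d_{n_kn_j}$ and $\sigma_{k+1}-\mu_k\ge1$. We check the hypotheses of Lemma 2.4.

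Clearly $\rho_0=\sigma_0$ and $\rho_N=\sigma_N$. For $0<k<N$ and $S'=\tau_{n_k}-\tau_m$, the minimality of $n$ gives

$$\rho_k<\frac{(M-S)M}{M-S'}\le M-S+S'=\sigma_k.$$

For $j\ge k\ge0$, the inequality $\rho_j\le\ell_k(\sigma_j)$ follows from the definition of $R$ and from $\rho_N\le(M-S)R_n$. The required equalities are supplied by the predecessors when $0<j<N$, and by $\ell_{-1}$ when $j=0$ or $j=N$.

It remains to show that $t_iR_j\le R_id_{ij}$ for long indices $j<i$ in $[m,n)$. Let $k$ be the first member of the path to $i$ with $k\ge j$. If $k>j$, its predecessor $i'$ satisfies $i'<j$ and $d_{i'j}\le d_{i'k}$. So $R_j\le R_k$, and this is also true if $k=j$. By (3.2), $R_k\le R_ir_k/r_i$. By (3.1), or by $d_{ii}=t_i$ if $k=i$, we have $t_ir_k\le r_id_{ik}\le r_id_{ij}$. Together these give $t_iR_j\le R_id_{ij}$. Lemma 2.4 therefore applies.

*Step 2: errors within a block.* For any $m$ and its assigned $n$, put

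$$\Lambda=\sum_{m\le k<n}\alpha_kh_k,\qquad\bar\alpha_m=\sup_{k\ge m}\alpha_k>0,$$

$$\delta=\sqrt{a(x_m)}+\bar\alpha_m\|x_m\|,\qquad\eta=\delta\big(\delta+\|x_m\|+\|\hat x\|\big).$$

The letter $K$ denotes constants that depend only on $M$ and $\|\hat x\|$.

Write $u=u(x_m)$ and $\nu=y(x_m)-u$. Then $u=P_C(u+h_k\nu)$ and $\|x_m-u\|\le\delta$. For $k\ge m$ we also have

$$\nabla f(x_k)+\nu=\nabla f(x_k)-\nabla f(x_m)+x_m-u,\qquad\|e_k\|\le\|x_k-u\|+\delta.$$

Hence $\|x_{k+1}-u\|\le(1+2h_k)\|x_k-u\|+3h_k\delta$. Since $S\le M$ and $u(\cdot)$ is nonexpansive, it follows that for $m\le k\le n$

$$\|x_k-x_m\|+\|u(x_k)-x_m\|+\|e_k\|\le K\delta,\qquad\|e_k\|\le K\alpha_k(\delta+\|x_m\|). \tag{3.3}$$

Apply Lemma 2.3(a) or (b), with $s\le M$, at an index $k\in[m,n)$. By (3.3), the terms containing $e_k$ add up to at most

$$\begin{cases}K\alpha_kh_k\eta,& z\in\{x_m,\dots,x_n\},\\ 2\alpha_kh_k\langle x_m,\hat x-x_m\rangle+K\alpha_kh_k\eta,& z=\hat x.\end{cases} \tag{3.4}$$

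*Step 3: the block inequality.* We prove that

$$V_M(x_n,\hat x)\le V_{M-S}(x_m,\hat x)+2\Lambda\langle x_m,\hat x-x_m\rangle+K\Lambda\eta. \tag{3.5}$$

If $m$ is not long, this follows from Lemma 2.3(b) with $s=M-h_m$.

Let $m$ be long. Write $\xi_k=x_{n_k}$, and let $y_k,F_k,a_k$ be the values of $y,F,a$ at $\xi_k$. Put $v_k=\mu_k-\sigma_k$ and $w_k=\sigma_{k+1}-\mu_k$. Apply Lemma 2.3(a) at $n_k$, and then Lemma 2.3(b) at each index strictly between $n_k$ and $n_{k+1}$. This gives

$$V_{w_k}(\xi_{k+1},z)\le U_{-v_k}(\xi_k,z)+\varepsilon_k(z),$$

where $\varepsilon_k(z)$ is a sum of terms bounded in (3.4). With $b_k=2v_kF_k+2w_kF_{k+1}+w_k^2a_{k+1}-v_k^2a_k$, this reads

$$\|y_{k+1}-y(z)\|^2+2D(z,\xi_{k+1})+b_k\le\|y_k-y(z)\|^2+2(\sigma_{k+1}-\sigma_k)F(z)+\varepsilon_k(z). \tag{3.6}$$

Fix $i<j$. Write $c=\sigma_j-\sigma_i$, $Y=\|y_i-y_j\|^2$ and $b_{ij}=\sum_{i\le k<j}b_k$. Summing (3.6) with $z=\xi_i$, and then with $z=\xi_j$, we get

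$$b_{ij}\le2cF_i-Y+K\Lambda\eta,\qquad b_{ij}\le2cF_j+Y+K\Lambda\eta.$$

Lemma 2.3(c) gives $Y\ge2c(F_i-F_j)-c^2a_i$. Therefore

$$b_{ij}\le c(F_i+F_j)+K\Lambda\eta,\qquad b_{ij}\le2cF_j+c^2a_i+K\Lambda\eta. \tag{3.7}$$

Let $q$ be a function that agrees on each $(\sigma_k,\sigma_{k+1}]$ with a polynomial $q_k$ of degree at most two. Define the linear functional

$$\Delta(q)=\sum_{k<N}\Big[\tfrac12q_k''\,b_k-q_k'(\sigma_{k+1})F_{k+1}+q_k'(\sigma_k)F_k-q_k(\sigma_{k+1})a_{k+1}+q_k(\sigma_k)a_k\Big].$$

By the definition of $b_k$, it vanishes on the generators (2.12). The two inequalities (3.7) say that $\Delta\ge-K\Lambda\eta$ on the generator (2.13) when $\mu=(\sigma_i+\sigma_j)/2$ and when $\mu=\sigma_i$. Since (2.13) is affine in $\mu$, the same bound holds for every admissible $\mu$.

By Lemma 2.4, $\mathbf 1_{0N}\sigma^2$ is a nonnegative combination of generators. Let $\omega_k$ be the coefficient of the $k$th generator (2.12). Comparing leading coefficients on $(\sigma_k,\sigma_{k+1}]$ shows that the generators (2.13) whose intervals contain this one have total coefficient $\omega_k-1$. Evaluating at $\sigma_{k+1}$ gives $\omega_k\le\omega_kw_k^2\le M^2$. So the generators (2.13) have total coefficient at most $M^3$, and $\Delta(\mathbf 1_{0N}\sigma^2)\ge-K\Lambda\eta$. That is,

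$$b_{0N}\ge2MF_N+M^2a_N-2(M-S)F_0-(M-S)^2a_0-K\Lambda\eta.$$

Now sum (3.6) over $0\le k<N$ with $z=\hat x$. Using the last inequality, (3.4) and $D\ge0$, we obtain (3.5).

*Step 4: convergence.* Put $V(x)=V_M(x,\hat x)$. By (2.4),

$$V_1(x,\hat x)=\|x-\hat x\|^2+2\langle\nabla f(\hat x),x-\hat x\rangle\le\|x-\hat x\|^2+2f(x).$$

Since $2f=2F+a$ with $F,a\ge0$, relations (2.4) and (2.5) give

$$\|x-\hat x\|^2+a(x)\le V(x)\le\|x-\hat x\|^2+2M^2f(x), \tag{3.8}$$

and also $V(x)-V_{M-S}(x,\hat x)\ge2Sf(x)$. As $S\ge\Lambda/\bar\alpha_m$, inequality (3.5) implies

$$V(x_n)\le V(x_m)+\Lambda\Big[2\langle\hat x,\hat x-x_m\rangle-2\|x_m-\hat x\|^2-\frac{2f(x_m)}{\bar\alpha_m}+K\eta\Big].$$

We have $\delta\le\sqrt{2f(x_m)}+\bar\alpha_m(\|x_m-\hat x\|+\|\hat x\|)$ and $\bar\alpha_m\to0$. For large $m$, Young's inequality therefore yields

$$K\eta\le\tfrac14\|x_m-\hat x\|^2+K(\delta^2+\delta)\le\tfrac12\|x_m-\hat x\|^2+\frac{f(x_m)}{2\bar\alpha_m}+K\bar\alpha_m.$$

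For large $m$ we also have $2M^2\le1/(2\bar\alpha_m)$ and $\Lambda\le1$. Using (3.8), we conclude that

$$V(x_n)\le(1-\Lambda)V(x_m)+\Lambda\beta_m, \tag{3.9}$$

where

$$\beta_m=2\langle\hat x,\hat x-x_m\rangle-\tfrac12\|x_m-\hat x\|^2-\frac{f(x_m)}{\bar\alpha_m}+K\bar\alpha_m.$$

Suppose that $\beta_m\ge\epsilon>0$ along a subsequence. Along it, $\{x_m\}$ is bounded and $f(x_m)\to0$. A further subsequence converges weakly to some $\tilde x\in C$, and $\tilde x\in\Gamma$ because $f$ is weakly lower semicontinuous. Since $\hat x=P_\Gamma(0)$, we get $\epsilon\le2\langle\hat x,\hat x-\tilde x\rangle\le0$, a contradiction. Thus $\limsup_m\beta_m\le0$.

Divide the indices into consecutive blocks $[m,n)$ by Step 1. By (A1), the corresponding numbers $\Lambda$ have infinite sum. Lemma 2.2 and (3.9) show that $V(x_m)\to0$ along the first indices $m$ of the blocks. By (3.8), $x_m\to\hat x$ and $\delta\to0$ along these indices. By (3.3), the whole sequence converges to $\hat x$. ∎

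**Corollary 3.2.** *Assume that $\Gamma\ne\emptyset$, that (A1) holds, and that $\{h_n\}$ is bounded. If (1.4) holds with some $\kappa<1$ for all sufficiently large long $i<j$, then $x_n\to\hat x$. In particular, this is so if $\limsup_n\gamma_n<2/L$.*

*Proof.* Put $\theta=\max\{\sqrt\kappa,1/2\}$, $\epsilon=\theta/\sqrt{\bar h}$ and $r_i=\max\{1,\sqrt{t_i}/\epsilon\}$. For distinct long $i,j$,

$$t_ir_j/r_i\le\max\{\sqrt{t_it_j},\,\theta\}.$$

For $j>i$ this is at most $\theta d_{ij}$ by (1.4). For $j<i$ the same bound holds because $d_{ij}\ge1+t_i+t_j$. So (A2) holds. ∎

**Remark 3.3.** Corollary 3.2 contains Xu's theorem. It also contains [4, Theorem 3.1] under the bound $\limsup_n\gamma_n<2/\|A\|^2$ used in its proof.

Without that bound, the statement in [4] fails. Take $C=\mathbb R$, $Q=\{1\}$ and $A=1$. Let $\lambda_n=(n+5)^{-1}$ for even $n$ and $\lambda_n=(n+5)^{-2}$ for odd $n$. Put $\gamma_n=2-3\lambda_n$ and $\alpha_n=\lambda_n/\gamma_n$. Then $\gamma_n<2/(1+2\alpha_n)$, and (C1) and (C2) hold. However, $z_n=(-1)^n(x_n-1)$ satisfies $z_{n+1}=(1-2\lambda_n)z_n+(-1)^n\lambda_n$. Hence $z_n\to1/2$, and $\{x_n\}$ does not converge.

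Boundedness of the steps is necessary if all sequences satisfying (A1) are to be allowed. Indeed, if $\gamma_n\to\infty$ along a subsequence, take $\alpha_n=2/\gamma_n$ on it and $\alpha_n=0$ elsewhere. For $A=0$ and $C=Q=\mathbb R$, the value $|x_n|$ is then constant.

Our second result shows that (A2) is sharp for two classes of periodic steps.

**Theorem 3.4.** *Let $\{h_n\}$ have period $T$. Suppose that $T\le3$, or that each period contains exactly one long index. Put*

$$\kappa_*=\max_I\ \frac{\prod_{i\in I}(h_i-1)}{1+\sum_{0\le k<T,\ k\notin I}h_k},$$

*where $I$ runs over the nonempty sets of long indices in $\{0,\dots,T-1\}$. If there is no long index, put $\kappa_*=0$.*

*(a) If $\kappa_*<1$, then $x_n\to\hat x$ whenever $\Gamma\neq\emptyset$ and (A1) holds.*

*(b) If $\kappa_*>1$, then there are a possibly inconsistent SFP in dimension at most two, with $\|A\|^2=L$ and $\Gamma$ a singleton, a point $x_0$, and $\alpha_*>0$, such that $\{x_n\}$ fails to converge for every sequence $\{\alpha_n\}\subset[0,\alpha_*]$.*

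*Proof.* (a) Consider the complete directed graph, with loops, on the long residues modulo $T$. Give the arc $a\to b$ the weight $t_a/w_{ab}$, where

$$w_{ab}=\min\{d_{ij}:\ i\equiv a,\ j\equiv b,\ i\ne j\}\ge1.$$

We claim that the product of the weights on every simple cycle is less than $1$.

For a loop, $w_{aa}=1+\sum_{k\ne a}h_k$, with the sum taken over one period, and we use $I=\{a\}$. For a cycle through all $T$ residues, we use $I=\{0,\dots,T-1\}$. The remaining case is $T=3$ and a cycle through two residues $a$ and $a+1$. Here $w_{a,a+1}=1$ and

$$w_{a+1,a}=\min\{1+h_{a+2},\ 1+t_a+t_{a+1}\}.$$

The product $\pi=t_at_{a+1}$ is less than $1+h_{a+2}$ by assumption. If $h_{a+2}\le2$, then $\pi<3$. If $h_{a+2}>2$, then $\pi t_{a+2}<1$ gives $\pi<1$. In both cases $\pi<2\sqrt\pi\le t_a+t_{a+1}$, which proves the claim.

Choose $\theta<1$ so that the claim remains true after every weight is divided by $\theta$. Let $r_a$ be the largest product of these new weights along a path starting at $a$, the empty path included. Then $1\le r_a<\infty$ and $r_a\ge r_bt_a/(\theta w_{ab})$. So (A2) holds, and Theorem 3.1 applies.

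(b) By scaling we may take $L=1$. Let $I$ attain $\kappa_*$. If $I$ is the whole period, take $C=\mathbb R$, $Q=\{0\}$, $A=1$ and $x_0=1$. Then $|x_{n+1}|\ge t_n|x_n|$, so $|x_n|\to\infty$.

Otherwise $I$ consists of one index or, when $T=3$, of two cyclically adjacent indices. In either case there are $T'\in\{T,2T\}$ and long indices $i<j<i+T'$ with

$$t_it_j>WW',\qquad W=d_{ij},\quad W'=d_{j,i+T'}.$$

For one index take $j=i+T$ and $T'=2T$. For two indices take $j=i+1$ and $T'=T$.

For $c,R>0$, let $A$ be the identity on $\mathbb R^2$, and let

$$C=\mathbb R\times\{0\},\qquad Q=\{(s,v):\ v\ge R+\max\{s,-cs\}/R\}.$$

On $C$, the iteration is $s_{n+1}=(1-\alpha_nh_n)s_n-h_n\varphi(s_n)$, where $\varphi(s)=\frac{d}{ds}f(s,0)$. Here $\varphi(s)=s$ on $[-c,1]$, so $\Gamma=\{0\}$. Outside this interval,

$$\varphi(s)=1+\frac{s-1}{R^2+1}\quad(s\ge1),\qquad\varphi(s)=-c+\frac{c^2(s+c)}{R^2+c^2}\quad(s\le-c).$$

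First let $\alpha_n=0$, and pass to the limit $R=\infty$ in these formulas. Put $c_0=(W'+t_i)/(W+t_j)$. The inequality $t_it_j>WW'$ is equivalent to $W'<t_jc_0$. Choose $X\in(W',t_jc_0)$, and start from $s_{i+1}=X-W'-t_i$. For $c=c_0$, direct computation gives

$$s_{i+1},\dots,s_j<-c_0,\qquad s_{j+1}=X,\qquad s_{j+1},\dots,s_{i+T'}>1,\qquad s_{i+T'+1}=s_{i+1}.$$

For $c$ near $c_0$ and $R$ large, the iterates from the same starting point lie in the corresponding half-lines $(-\infty,-c)$ and $(1,\infty)$. The displacement $s_{i+T'+1}-s_{i+1}$ is continuous in $(c,1/R)$, and it equals $(c-c_0)(W+t_j)$ when $R=\infty$. By the intermediate value theorem, it vanishes for some large finite $R$ and some $c$ near $c_0$. We obtain a periodic orbit $\{s_n^*\}_{n\ge0}$ that lies in the two open half-lines and visits both.

Choose $\varrho>0$ so that the closed $\varrho$-neighborhoods of the orbit points stay in these half-lines. There $\varphi'\ge\epsilon$ for some $\epsilon>0$, and $h_n\varphi'<1$ because $R$ is large. Put $\alpha_*=\epsilon\varrho/(\max_n|s_n^*|+\varrho)$. If $0\le\alpha_n\le\alpha_*$ and $|s_n-s_n^*|\le\varrho$, then

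$$|s_{n+1}-s_{n+1}^*|\le(1-h_n\epsilon)\varrho+h_n\epsilon\varrho=\varrho.$$

So the sequence starting from $s_0^*$ visits both half-lines infinitely often, and it does not converge. ∎

For alternating steps $h_0,h_1$, the condition $\kappa_*<1$ is equivalent to

$$|h_0-h_1|<2,\qquad h_0h_1<h_0+h_1.$$

For instance, $(1.4,\,3.3)$ is admissible. So is the period-three pattern $(1.5,\,4.9,\,1.5)$ considered in [8].

**Example 3.5.** We show that (A2) allows an arbitrarily large mean step, using a periodic variant of the silver schedule [9]. Let $\varrho=1+\sqrt2$, $T=2^p$ with $p\ge1$, and $0<\vartheta<1$. Let $s(n)$ be the sum of the binary digits of $n\bmod T$, and put

$$z_n=\varrho^{\,s(n-1)-s(n)},\qquad h_n=1+\vartheta z_n,\qquad r_n=\varrho^{\,s(n-1)}.$$

Thus $z_n=\varrho^p$ if $T$ divides $n$. Otherwise $z_n=\varrho^{v-1}$, where $2^v$ is the largest power of $2$ dividing $n$. The mean of $h_n$ exceeds $\vartheta(\varrho/2)^p$, which tends to infinity with $p$.

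Let $d^0_{ij}$ be the value of $d_{ij}$ for $\vartheta=1$. We claim that, for $i\ne j$,

$$z_ir_j/r_i=\varrho^{\,s(j-1)-s(i)}\le d^0_{ij}.$$

Suppose that $j>i$, and put $q=s(j-1-i)$. Then $s(j-1)-s(i)\le q\le p$, and at least $2^q-1$ indices lie strictly between $i$ and $j$. Any $2^q-1$ consecutive indices have distinct residues modulo $2^q$, and the zero residue gives the largest value of $z_n$. So the sum of $1+z_n$ over them is at least

$$\sum_{n=1}^{2^q-1}(1+z_n)=\varrho^q-1,$$

where the equality follows by induction from $\varrho^2=2\varrho+1$. Hence $d_{ij}^0\ge\varrho^q$.

Suppose that $j<i$. If $[j,i]$ contains a multiple of $T$, then $d^0_{ij}\ge\varrho^p$. Otherwise, let $k$ be the element of $[j,i]$ divisible by the highest power of $2$. Then $s(j-1)\le s(k-1)$ and $s(i)\ge s(k)$, so $\varrho^{s(j-1)-s(i)}\le z_k\le d^0_{ij}$. This proves the claim.

Finally,

$$d_{ij}=\vartheta d^0_{ij}+(1-\vartheta)|i-j|\ge t_ir_j/r_i+1-\vartheta,$$

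and $t_ir_j/r_i\le\varrho^p$. Thus (A2) holds with $\theta=\varrho^p/(\varrho^p+1-\vartheta)$.

**Remark 3.6.** The proof of Theorem 3.1 uses only the convexity of $f$ and the Lipschitz continuity of $\nabla f$. The theorem therefore holds for the regularized gradient projection method applied to any convex function with $L$-Lipschitz gradient that attains its minimum on $C$.

We do not decide the case $\kappa_*=1$, and we do not claim that (A2) is necessary for general step sequences. The planar examples in Theorem 3.4(b) are inconsistent, so the region of convergence for consistent problems alone may be larger.
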